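# Sharp Sensor Counts for Generic Identification of Linear Dynamics from Partial Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sensors are needed to identify an unknown matrix $A\in\mathbb R^{n\times n}$ together with an unknown rank-$r$ matrix $X_0\in\mathbb R^{n\times m}$. A sensor records one fixed entry of $A^tX_0$, without noise, for $t=0,\dots,T$, and we assume the necessary condition $rT\ge n$. Gong gave a lower bound and a design whose sizes can differ by a factor of about $r$. We prove a new explicit lower bound, and we construct generically locally identifiable patterns that meet it up to an additive $O(r^2)$ and a factor $1+O(r/n)$, uniformly in $m$ and $T$. For all but at most $r^2$ horizons, the minimum is exactly $\max\{n\lceil n/(T+1)\rceil,\ n+m-1\}$. For all but at most $4r^2$ horizons, this number also suffices for generic global identifiability. At the exceptional horizons, further obstructions can raise the minimum by a constant factor. As consequences, the largest possible improvement of Gong's lower bound for $r=o(n)$ is asymptotically a factor of two, and Gong's design is exactly optimal when $rT=n$ and $r\le T+1$.

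## 1. Introduction

A sensor that stays in place collects a whole time series, so a longer experiment should need fewer sensors. For a known evolution operator, this exchange is the subject of dynamical sampling [1]. When the operator is unknown, the same readings must also determine the dynamics, and the rate of exchange is less clear.

Gong [3] introduced the following model. There are $m$ trajectories of one unknown matrix $A\in\mathbb R^{n\times n}$. Their initial states form an unknown matrix $X_0\in\mathbb R^{n\times m}$ of rank $r$. A *pattern* $\Omega\subseteq[n]\times[m]$ of *sensors* yields the data
$$
\Psi(A,X_0)=\big((A^tX_0)_{ki}\big)_{(k,i)\in\Omega,\ 0\le t\le T}.
$$
It is shown in [3, §2] that identifiability requires $rT\ge n$, and that injectivity of $D\Psi$ requires $|\Omega|\ge s_-$, where
$$
s_-=\max\Big\{n,\ \Big\lceil\frac{n^2}{T}\Big\rceil,\ \Big\lceil\frac{n^2+r(n+m-r)}{T+1}\Big\rceil,\ m\Big\lceil\frac r{T+1}\Big\rceil\Big\}.
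$$
Conversely, if $rT\ge n$, a design that observes $r$ trajectories in full is generically globally identifiable [3, §4]. It uses
$$
s_+=nr+(m-r)\Big\lceil\frac r{T+1}\Big\rceil
$$
sensors. We ask where the true minimum lies between $s_-$ and $s_+$.

### 1.1. Main contributions

All results concern noiseless data and generic parameters, and assume $rT\ge n$.

1. We prove necessary inequalities on the number of sensors at each coordinate. They give an explicit lower bound $\sigma$.
2. For all $n,m,r,T$, we construct locally identifiable patterns with $\sigma+O(r\lceil n/(T+1)\rceil)$ sensors. The error is $O(r^2)$, and an example shows that this order is attained.
3. We find the exact minimum for all but $r^2$ horizons in the local problem, and for all but $4r^2$ horizons in the global problem.
4. We deduce that the minimum is at most $(2+O(r/n))s_-$, with the constant $2$ best possible. It equals $s_+$ when $rT=n$ and $r\le T+1$.

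### 1.2. Related work

#### 1.2.1. Identification from partial observations

Tang [10] recovers unknown convolution operators from space–time samples. Kümmerle, Maggioni and Tang [5] recover an operator from sampled entries of its powers. Stitching methods [6, 11] fit stochastic latent models to several partial recordings. Zhang, Cansever and Li [12] also observe different coordinates on different trajectories, but their system starts at rest and has known inputs, so covering every coordinate suffices. Here the initial states are unknown and must be calibrated against one another. The closest work is [3], and we know of no sharper published bounds for its model.

#### 1.2.2. Completion and rigidity

After diagonalizing $A$, the data are fibers of a polyadic decomposition. Sørensen and De Lathauwer [9] reduce such problems to matrix completion. The long-horizon count $n+m-1$ is the familiar spanning-tree count of rank-one completion, and we claim no novelty for it. Our contribution concerns $T<n$, where no single time series determines the spectrum.

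We use the Jacobian and rigidity viewpoint of [4, 8]. Testing a generic rank at a shift matrix follows [3]. Repeating a sampling set on $r$ columns is a device from [7]. The stress argument in Appendix C adapts Connelly's argument for global rigidity [2].

### 1.3. Paper organization

Section 2 gives the lower bound. Section 3 states the matching local results and Section 4 the global result. Section 5 works out two examples. The proofs are in the appendices.

## 2. Problem Setting

### 2.1. Patterns and the minimum sensor count

Throughout, $1\le r\le\min\{n,m\}$ and $rT\ge n$. Put
$$
L=T+1,\qquad q=\lceil n/L\rceil,\qquad p=\lceil r/L\rceil,\qquad N=n^2+r(n+m-r).
$$
Then $p\le q\le r$, and $N$ is the dimension of the parameter space. "Generic" means outside a proper algebraic subset. Constants in $O(\cdot)$ are absolute.

We regard $\Omega$ as a bipartite graph. Its *rows* are the coordinates, its *columns* are the trajectories, and its edges are the sensors.

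**Definition 2.1.** A pattern is *certifiable* if $D\Psi$ is injective at some pair $(A,X_0)$ with $\operatorname{rank}X_0=r$, and hence at a generic such pair. The least size of a certifiable pattern is denoted by $s^*$.

This is the rank certificate of [3]. By the constant rank theorem, it is equivalent to generic local identifiability. It is therefore necessary for generic global identifiability.

### 2.2. Necessary degree inequalities

Suppose first that $r\le L$. For integers $d\ge q$, define
$$
\kappa(d)=\min\{dL,\ rL+(d-r)r\}-n,
$$
$$
\alpha(d)=\tfrac1r\min\{\kappa(d),\ rd-1\},\qquad \beta(d)=\min\{\kappa(d),\ d-1\}.
$$
In particular, $\kappa(d)=dL-n$ for $d\le r$. Extend the three functions to $[q,\infty)$ by linear interpolation between consecutive integers. They are concave and increasing. Let $\sigma$ be the least real $s\ge nq$ such that
$$
n\,\kappa(s/n)\ge r(n+m-r),\qquad n\,\alpha(s/n)\ge m-1,\qquad n\,\beta(s/n)\ge m-1. \tag{2.1}
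$$
For $r>L$, put $\sigma=\max\{nq,\ mp,\ N/L\}$.

**Theorem 2.2.** *Let $\Omega$ be certifiable, with row degrees $d_1,\dots,d_n$. Then $d_k\ge q$ for every $k$. If $r\le L$, then also*
$$
\sum_k\kappa(d_k)\ge r(n+m-r),\qquad \sum_k\alpha(d_k)\ge m-1,\qquad \sum_k\beta(d_k)\ge m-1 .
$$
*Consequently, in all cases, $s^*\ge\sigma\ge\max\{nq,\ n+m-1\}$.*

The number $\kappa(d)$ bounds the information that a row of degree $d$ has left after paying for its own $n$ parameters. The function $\alpha$ measures how much of this can locate initial states inside $\operatorname{range}X_0$. The function $\beta$ measures how much can fix their relative scales.

## 3. Optimal patterns for generic local identifiability

### 3.1. All horizons

Our main result is that the inequalities above capture $s^*$ up to a small error.

**Theorem 3.1.** *There is an absolute constant $C$ such that, whenever $rT\ge n$,*
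$$
\sigma\le s^*\le\sigma+Cqr .
$$
*In particular, $s^*\le\sigma+Cr^2$ and $s^*\le(1+Cr/n)\sigma$. If $r\le L$ and $\sigma\ge nr$, then $s^*\le\sigma+r$.*

The order of the error cannot be reduced in general.

**Proposition 3.2.** *If $r\ge2$, $L=2r-1$, $n=(r-1)L$ and $m=r$, then $s^*=nr=\sigma+(r-1)^2$.*

### 3.2. Exact values and consequences

**Theorem 3.3.** *If $T\ge n$ or $q(L-r)\ge n$, then*
$$
s^*=\max\{nq,\ n+m-1\}.
$$

If the hypothesis fails, then $n/q\le L<n/q+r$ with $q\in[r]$. For given $n$ and $r$, this leaves at most $r^2$ exceptional horizons.

**Corollary 3.4.**

1. *Always $s^*\le(2+O(r/n))s_-$. If $m=n$ and $T\ge2n$, then $s_-=n$ and $s^*=2n-1$.*
2. *If $r\le L$, then $s^*\ge s_+-n(rT-n)/r$. If in addition $rT=n$, then $s^*=s_+$.*

## 4. Global identifiability

With slightly more room in the horizon, the patterns of Theorem 3.3 also exclude distant solutions.

**Theorem 4.1.** *Suppose that $T\ge n$ or $q(L-4r)\ge n$. There is a pattern with $\max\{nq,\ n+m-1\}$ sensors for which a generic pair $(A,X_0)$ with $\operatorname{rank}X_0=r$ is the only pair of rank at most $r$ producing its data. No smaller pattern has this property.*

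**Remark 4.2.** The hypothesis excludes at most $4r^2$ horizons. At those horizons we prove only local identifiability for our constructions. We make no claim about conditioning or efficient recovery.

## 5. Examples

### 5.1. Horizons near $n/2$

Fix $r\ge3$ and $\eta=2L-n$, and let $m=n\to\infty$. Evaluating (2.1) and applying Theorem 3.1 gives the following values.

| | $\eta<0$ | $\eta=0$ | $1\le\eta\le r$ | $\eta\ge r$ |
|---|---|---|---|---|
| $\lim s^*/n$ | $3$ | $\dfrac52$ | $2+\dfrac{r-\eta}{3r-1-\eta}$ | $2$ |

In every column, $s_-/n\to2$ and $s_+/n\to r+1$. The value $5/2$ comes from $\beta$, and the values for $1\le\eta<r$ come from $\alpha$. Thus the formula of Theorem 3.3 can fail by a constant factor at exceptional horizons.

### 5.2. The shortest horizons

If $q=r\le L$, then (2.1) reduces to
$$
\sigma=\max\Big\{nr,\ \ n+m-1,\ \ nr+m-r-\frac{n(rT-n)}r\Big\},
$$
and $s^*\le\sigma+r$. While the last term is the largest, each additional time step lowers $\sigma$ by $n$.

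## Appendix A. Proofs of the necessary conditions

**Proof of Theorem 2.2.** Write $x_i$ for the columns of $X_0$ and $R$ for their span. Choose a point where $D\Psi$ is injective and $x_1$ is cyclic for $A$. For $E\in\mathbb R^{n\times n}$ and $\zeta_i\in R$, consider the tangent vector
$$
\big(EA-AE,\ EX_0+[\zeta_1,\dots,\zeta_m]\big). \tag{A.1}
$$
It changes $A^tx_i$ at the rate $EA^tx_i+A^t\zeta_i$. If (A.1) vanishes, then $E$ commutes with $A$ and $\zeta_i=-Ex_i$. In that case $(E,\zeta)$ is determined by $\zeta_1$.

Suppose $d_kL<n$. Choose $u\ne0$ orthogonal to all $A^tx_i$ with $(k,i)\in\Omega$ and $t\le T$. Then $E=e_ku^\top$ and $\zeta=0$ give a nonzero vector in $\ker D\Psi$. Hence $d_k\ge q$.

Now let $r\le L$. The data of row $k$ form an $L\times d_k$ matrix of rank at most $r$. Such matrices form a variety of dimension $n+\kappa(d_k)$, which bounds the rank of their differential. Summing over $k$ gives $N\le n^2+\sum_k\kappa(d_k)$, the first inequality.

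Next restrict $\zeta_i$ to a space $Z_i$ of dimension $\rho$. Either take $Z_i=R$ for all $i$, with $\rho=r$, or take $Z_i=\mathbb Rx_i$ for all $i$, with $\rho=1$. The vectors (A.1) then span a space of dimension at least $n^2+\rho(m-1)$.

The derivative of the data of row $k$ depends only on $e_k^\top E$ and on the $\zeta_i$ of its neighbors. These are $n+\rho d_k$ variables, and the derivative vanishes at $e_k^\top E=e_k^\top$, $\zeta_i=-x_i$. Therefore
$$
n^2+\rho(m-1)\le\sum_k\big(n+\min\{\kappa(d_k),\ \rho d_k-1\}\big).
$$
This gives the other two inequalities. Jensen's inequality yields $s^*\ge\sigma$, and $\beta(d)\le d-1$ yields $\sigma\ge n+m-1$.

For $r>L$, combine $d_k\ge q$ with $s^*\ge s_-$. Here $p,q\ge2$, so $\sigma\ge n+m$. ∎

**Proof of Proposition 3.2.** Here $q=r-1$, $\kappa(q)=0$ and $\kappa(r)=L$. Also $\alpha(r),\beta(r)\ge1$. So (2.1) gives $\sigma=nq+r(r-1)=nr-(r-1)^2$.

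Since $r(T-1)=n-1$, some $w\neq0$ satisfies $w^\top A^tX_0=0$ for $t\le T-2$. Fix $k$. For $E=e_ku^\top$ and $\lambda\in\mathbb R$, the vector
$$
(EA-AE+\lambda e_kw^\top,\ EX_0)
$$
changes only coordinate $k$ up to time $T$. Generically $Ae_k\notin\mathbb Re_k$, and then these vectors form a space of dimension $n+1$. Certifiability therefore forces $d_kL>n$, that is, $d_k\ge r$. Finally, $s_+=nr$. ∎

**Proof of Corollary 3.4.** For (1), the example follows from Theorem 3.3. By Theorem 3.1, it remains to show $\sigma\le2s_-$. For $r>L$ this follows from $nq\le n^2/L+n$.

For $r\le L$, put $d=\lceil N/(nL)\rceil\ge q$ and $w=(m-1)/n$. If $d>r$, then $s_->nr$, so $\sigma\le s_+\le2s_-$. Otherwise $n\kappa(d)\ge r(n+m-r)\ge nrw$, and we claim that $s=n\max\{d,1+w\}$ satisfies (2.1). This is immediate if $w\le d-1$. If $w>d-1$, then $\kappa(d')\ge r(d'-1)$ for all $d'\ge d$, so $\alpha(d')\ge\beta(d')=d'-1$ there. In both cases $\sigma\le s\le2s_-$.

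For (2), insert $\kappa(d)\le rL+(d-r)r-n$ into the first inequality of Theorem 2.2. ∎

## Appendix B. Proofs of the local constructions

### B.1. A polynomial model

Generic ranks agree over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$. We allow patterns with any number of rows and any number $m'\ge r$ of columns.

Let $\chi$ be monic of degree $n$, and identify $Q=\mathbb C[z]/(\chi)$ with the polynomials of degree less than $n$. Column $i$ carries a vector $x_i\in Q$, where $X=(x_i)$ has rank $r$. Row $k$ carries a functional $c_k\in Q^*$. The edge $(k,i)$ observes $c_k(z^tx_i)$ for $0\le t<L$.

A *motion* is a tangent vector $(\dot\chi,\dot X,\dot c)$ with $\dot x_1=0$ along which all observations have derivative zero. A pattern is *rigid* if generically it has no nonzero motion.

With $n$ rows and $m$ columns, a generic $(c_k)$ identifies $Q$ with $\mathbb C^n$. Multiplication by $z$ becomes $A$, and $X$ becomes $X_0$. The observations factor through $\Psi$, and the tangent vectors with $\dot x_1=0$ form a space of dimension $N$. Hence a rigid $n\times m$ pattern is certifiable.

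Write $O_c^h\zeta=(c(z^t\zeta))_{0\le t<h}$ and $O_k=O_{c_k}^L$.

**Lemma B.1.** *If $\chi$ is squarefree and $Z\subseteq Q$ is a subspace, then $O_c^h|_Z$ has rank $\min\{h,\dim Z\}$ for generic $c$.*

*Proof.* Choose $\min\{h,\dim Z\}$ roots of $\chi$ whose evaluation functionals are independent on $Z$. Let $c$ be the sum of these functionals. Then $O^h_c|_Z$ is a surjection followed by an injective Vandermonde matrix. ∎

We choose the $c_k$ successively, so the lemma applies to subspaces that depend on earlier choices. Finitely many conclusions obtained in this way hold simultaneously for generic $c$.

**Extensions.** Suppose that a rigid pattern is enlarged, and call its rows and columns *old*. At a generic point, a motion of the larger pattern has $\dot\chi=0$ and vanishes on old rows and columns. The old columns span $R=\operatorname{range}X$, so tangency forces $\dot x_i\in R$ for every $i$. The remaining equations are
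$$
\dot c_k(z^tx_i)+c_k(z^t\dot x_i)=0\qquad((k,i)\in\Omega,\ 0\le t<L). \tag{B.1}
$$
To prove rigidity, it suffices to show that they have only the zero solution for one choice of $\chi$, $R$, $x_i\in R$ and $c$.

Two *elementary moves* thus preserve rigidity:

- Add a row joined to $q$ old columns. To check this, take those columns to be $1,z^L,\dots,z^{(q-1)L}$.
- Add a column joined to $p$ old rows. This follows from Lemma B.1.

### B.2. Monomial points

Let $2\le d\le r$. Choose integer *gaps* $0\le\gamma_1,\dots,\gamma_d\le L$ with sum $n$ and $\gamma_d\ge1$. Put $\chi=z^n-1$ and $\tau_u=\gamma_1+\dots+\gamma_{u-1}$. A column placed in *slot* $u$ is given the value $z^{\tau_u}$.

Suppose that row $k$ meets one column $i_u$ in each slot, with slots read cyclically. Subtract the observation of $i_{u+1}$ at time $t$ from that of $i_u$ at time $t+\gamma_u$, and differentiate. Every motion satisfies
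$$
c_k(z^t\delta_u)=0\qquad(0\le t<L-\gamma_u), \tag{B.2}
$$
where
$$
\delta_u=z^{\gamma_u}\dot x_{i_u}-\dot x_{i_{u+1}}\quad(u<d),\qquad \delta_d=z^{\gamma_d}\dot x_{i_d}-\dot x_{i_1}-\dot\chi .
$$
The last term arises because $z^n-1\equiv-\varepsilon\dot\chi$ modulo $\chi+\varepsilon\dot\chi$. The vectors $z^tx_{i_u}$ with $t<L$ span $Q$, so $\dot c_k=0$ once $\dot\chi$ and all $\dot x_{i_u}$ vanish.

We call $L-\gamma_u$ the $u$th *overlap*. The gaps can be chosen to make the overlaps at least $h_1,\dots,h_d$ whenever
$$
0\le h_u\le L,\qquad h_d<L,\qquad \sum_uh_u\le dL-n. \tag{B.3}
$$

At such a point $X$ may have rank less than $r$. To handle this, consider tuples $(\chi,R,R',X,c)$, where $R\subseteq Q$ and $R'\subseteq\mathbb C^{m'}$ have dimension $r$ and $X\in R\otimes R'$. They form an irreducible variety. The spaces $R\otimes\mathbb C^{m'}+Q\otimes R'$ form a vector bundle on it, and they are the tangent spaces wherever $\operatorname{rank}X=r$. Rigidity may therefore be tested at any tuple, with $\dot X$ in this bundle.

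We always partition the columns into $r$ nonempty *classes*, each inside one slot. We let $R'$ be spanned by the class indicators, and $R$ by $r$ monomials that include all $z^{\tau_u}$. The condition on $\dot X$ then says that $\dot x_i$ is constant modulo $R$ on each class.

**Lemma B.2.** *Suppose that a class has $j$ columns, and that $a$ rows are distributed among them with at least one row per column. Suppose that each row $k$ imposes $O^h_{c_k}\dot x_i=0$ on its column. If $ah\ge n+(j-1)r$, and either $j=1$ or $h\ge r$, then for generic $c$ all $\dot x_i$ in the class vanish.*

*Proof.* For $j=1$, apply Lemma B.1 repeatedly. Let $h\ge r$. The common residue lies in a subspace of $Q/R$, initially of dimension $y=n-r$. Apply Lemma B.1 to its preimage in $Q$. A column with $l$ rows then reduces $y$ to at most $\max\{0,\ y-(lh-r)\}$. Since $ah-jr\ge n-r$, the residue is zero. So each $\dot x_i$ lies in $R$, and $h\ge r$ equations force it to vanish. ∎

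### B.3. Proof of Theorem 3.3

The lower bound is Theorem 2.2.

If $T\ge n$, observe all of trajectory $1$, and coordinate $1$ of every other trajectory. Generically, the first trajectory determines $A$, and observability of $(A,e_1^\top)$ determines the other initial states. So these $n+m-1$ sensors give generic global identifiability.

Otherwise $q\ge2$. From $(q-1)L<n\le q(L-r)$ we get $L>qr$. Use $q$ slots and put $g=r-q+1$.

- Slot $1$ holds only column $1$.
- Each of the slots $2,\dots,q-1$ holds one class, among whose columns all $n$ rows are distributed.
- Slot $q$ holds $g$ classes. Split the rows into $g$ *groups* of size at least $\lfloor n/g\rfloor$, and distribute each group over one class.

Every row has degree $q$. The number of columns can be any integer from $r$ to $1+n(q-1)$.

Take $h_1=\dots=h_{q-2}=r+1$, $h_{q-1}=r+g$ and $h_q=1$. Their sum is $qr$, so (B.3) holds. Starting from $\dot x_1=0$, equations (B.2) and Lemma B.2 show that $\dot X$ vanishes slot by slot. In the last slot, a group of size $a$ has $ag\ge n-r$, so $a(r+g)\ge n+(a-1)r$ as required. Finally $c_k(\dot\chi)=0$ for all $k$, which gives $\dot\chi=0$.

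The pattern is therefore rigid, with $nq$ edges. If $m>1+n(q-1)$, add the remaining columns by elementary moves. The total is then $n+m-1$. ∎

### B.4. Efficient extensions when $r\le L$

The following lemma holds uniformly in the subspaces involved. This lets each row pass an arbitrary residual uncertainty on to the next row.

**Lemma B.3.** *Let $\max\{2,q\}\le d\le r\le L$. For generic $\chi,x_1,\dots,x_d$, the following holds. Take any subspaces $Z_u\subseteq Q$ and integers $\rho_u$ with $\dim Z_u\le\rho_u\le r$, and put $\Sigma=\sum_u\rho_u$. Consider (B.1) for one row joined to these $d$ columns, with $\dot x_u\in Z_u$. For generic $c$:*

(a) *if $\Sigma-\rho_v\le\kappa(d)$, every solution with $\dot x_v=0$ is zero;*

(b) *the solution space has dimension at most $\max\{\Sigma-\kappa(d),\ \min_u\rho_u\}$.*

*Proof.* Enlarge each $Z_u$ to dimension $\rho_u$. For (a), assume $v=1$. The set of $(\chi,x,Z)$ for which no $c$ works is Zariski closed. Grassmannians are projective, so its projection to $(\chi,x)$ is also closed.

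This projection misses the monomial point with $h_u=\rho_{u+1}$ for $u<d$ and $h_d=0$. Indeed, (B.2) and Lemma B.1 there give $\dot x_2=\dots=\dot x_d=0$ in turn, whatever the subspaces are. There are finitely many choices of $v$ and $(\rho_u)$, so (a) follows.

For (b), choose $v$ with $\rho_v$ least. Replace $Z_v$ by $0$, and shrink the other spaces to total dimension $\min\{\kappa(d),\ \Sigma-\rho_v\}$. By (a), no nonzero solution remains. The codimension of this restriction is the stated bound. ∎

Call a pair $(\bar d,w)\in[q,r]\times[0,r]$ *attainable* if the following holds for all integers $n',m'\ge0$ with $m'\le n'w$: every rigid pattern has a rigid extension by $n'$ rows, $m'$ columns and at most $n'\bar d+O(qr)$ edges.

A convex combination of two attainable pairs is attainable. To see this, split the rows proportionally, and add the $O(r)$ columns lost to rounding by elementary moves.

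**Lemma B.4.** *Let $q\le d\le r\le L$, with $d$ an integer.*

(a) *The pair $(d,\ \min\{\kappa(d)/r,\ d-1\})$ is attainable.*

(b) *Suppose that $d<r$, $\kappa(d)<(d-1)r$ and $\kappa(d+1)>(d+1)r$. Then there is $d_\star\in[d,d+1]$ with $\alpha(d_\star)=\beta(d_\star)$ such that $(d_\star,\beta(d_\star))$ is attainable.*

*Proof of (a).* For $d=1$, use elementary moves. Otherwise put $\eta=\min\{\kappa(d),\ (d-1)r\}$. We build a *chain* of rows with the following invariant. The solutions of (B.1) so far have dimension at most $y$, where $0\le y<r$, and they are determined by their value at one *current* column. Initially $y=0$ and the current column is old.

Put $b=\lceil(\eta-y)/r\rceil\in[0,d-1]$ and $y'=y+br-\eta\in[0,r)$. Join a new row to the current column, to $b$ new columns, and to $d-1-b$ other old columns. Apply Lemma B.3 with $\Sigma=y'+\eta$.

If $b<d-1$, some $\rho_u$ is zero. If $b=d-1$, then $y\le y'$. In both cases the new dimension is at most $y'$. If $b\ge1$, then $\Sigma-r<\eta$, so a new column can become current. If $b=0$, keep the current column. The invariant is preserved.

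After $l$ rows there are $\lceil l\eta/r\rceil$ new columns. We *close* the chain by joining the current column, if it is new, to an old row. Since $L\ge r$, this removes all solutions.

Given $n'$ and $m'$, run the chain as long as it stays within both numbers, close it, and finish by elementary moves. Each missing row costs $q\le d$ edges, and only $O(r)$ columns are missing.

*Proof of (b).* The hypotheses give $d\ge2$ and $L>2r$. They also give $n>d(L-r)+r$, so $n>3r$ and $d<2q$.

*Stars.* A *star* is a new row joined to $d+1$ new columns. Its equations (B.1) have the solution $\dot x_i=x_i$, $\dot c=-c$. We claim that generically this solution spans all others.

Use $d+1$ slots, with $\gamma_1\in\{L-2r,\ L-2r+1\}$ and $\gamma_2=\dots=\gamma_d=L-r$. The last gap is then $(d+1)r-\kappa(d)$ or one less, and so it lies in $[1,L]$. Choose $\gamma_1$ so that it differs from the last gap. The difference $\gamma_1$ then occurs exactly once among the $\tau_u$ modulo $n$.

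Since $n>3r$, we can add exponents one at a time, avoiding $\tau$ and $\tau\pm\gamma_1$ for every earlier exponent $\tau$, until there are $r$. The span $R$ of the corresponding monomials satisfies $z^{\gamma_1}R\cap R=\mathbb Cz^{\gamma_1}$.

Now $\delta_1$ lies in $z^{\gamma_1}R+R$, which has dimension $2r-1\le L-\gamma_1$. By Lemma B.1, $\delta_1=0$, so $\dot x_{i_1}\in\mathbb Cx_{i_1}$. If $\dot x_{i_1}=0$, then $\dot x_{i_2}=0$, and the overlaps of length $r$ force the other $\dot x_{i_u}$ to vanish. Semicontinuity proves the claim.

*A chain with stars.* Put $\eta=\kappa(d)$ and $j=\beta(d)$, so that $j\le\eta\le jr$. Use the invariant from (a), now with dimension at most $1+y$ and $0\le y<r-1$. Put
$$
b=\Big\lceil\frac{\eta-j-y}{r-1}\Big\rceil\in[0,j],\qquad y'=y+b(r-1)-(\eta-j)\in[0,r-1).
$$
Join a new row to the current column, to $b$ new columns, to one column in each of $j-b$ new stars, and to $d-1-j$ other old columns.

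Each star contributes $\rho_u=1$, so $\Sigma=1+y'+\eta$. If $b<j$, some $\rho_u$ equals $1$. If $b=j$, then $y\le y'$. So the new dimension is at most $1+y'$. If $b\ge1$, then $\Sigma-r<\eta$, and one of the $b$ new columns becomes current. If $b=0$, then $\Sigma-(1+y)=j\le\eta$, and the current column can be kept.

*Counting.* Put $\lambda=(jr-\eta)/(r-1)$ and $d_\star=d+\lambda/(1+\lambda)$. We have $\alpha(d)=\eta/r$, $\alpha(d+1)=d+1-1/r$ and $\beta(d+1)=d$. Hence
$$
\alpha(d_\star)=\beta(d_\star)=\frac{j+\lambda d}{1+\lambda}.
$$
After $l$ steps there are $\lfloor l\lambda\rfloor$ stars and $a=l+\lfloor l\lambda\rfloor$ new rows. There are at most $ad_\star$ new edges, and $lj+d\lfloor l\lambda\rfloor\ge a\beta(d_\star)-d$ new columns. One step adds at most $d$ rows and $d^2$ columns. Stop and close the chain as in (a). Only $O(d^2)=O(qr)$ columns are then missing. ∎

Define $\mu=\min\{\kappa/r-1,\ \alpha,\ \beta\}$.

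**Lemma B.5.** *If $q\le\bar d<r\le L$ and $\mu(\bar d)\ge0$, then $(\bar d,\mu(\bar d))$ is attainable.*

*Proof.* Let $d=\lfloor\bar d\rfloor$, and interpolate between the pairs of Lemma B.4(a) at $d$ and $d+1$. If $\kappa(d)\ge(d-1)r$, this gives the value $\bar d-1\ge\beta(\bar d)$. If $\kappa(d+1)\le(d+1)r$, then also $\kappa(d)\le dr$, and the value is at least $\kappa(\bar d)/r-1$.

Otherwise Lemma B.4(b) applies. Interpolating through its pair gives $\alpha$ on $[d,d_\star]$ and $\beta$ on $[d_\star,d+1]$. ∎

### B.5. Proof of Theorem 3.1 for $r\le L$

If $r=1$, then $T\ge n$ and Theorem 3.3 applies. Let $r\ge2$. We first need a rigid starting pattern that already carries many columns.

**Lemma B.6.** *Let $h$ be an integer with $1\le h\le\kappa(r)/r$. Put $a=\lceil n/h\rceil$ and $w_h=\min\{\kappa(r)/r-h,\ r-1\}$. There is a rigid pattern with $a$ rows of degree $r$ and any prescribed number of columns from $r$ to $\max\{r,\lceil aw_h\rceil\}$.*

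*Proof.* Use $r$ slots with one class each, and put column $1$ in slot $1$. Let $G=\min\{r,\ L-h\}\ge1$. Since $n\ge r$, the integer $rw_h$ is at most $(r-1)G$. Write
$$
rw_h=g_1+\dots+g_{r-1},\qquad 0\le g_1\le G,\qquad g_u\in\{0,G\}\quad(u\ge2).
$$
The numbers $h_u=h+g_u$ for $u<r$ and $h_r=h$ satisfy (B.3). Note that $h+G\ge r$.

Suppose that $\dot X$ vanishes in slot $u$, and that $g_u=0$ or $h_u\ge r$. Put $\max\{1,\lceil ag_u/r\rceil\}\le a$ columns in slot $u+1$. By (B.2) and Lemma B.2, $\dot X$ vanishes there too. This handles every $u\ge2$. It also handles $u=1$ when $h_1\ge r$, with column $1$ alone in slot $1$.

Suppose instead that $h_1<r$. Join the first $\lceil n/h_1\rceil$ rows to column $1$ and to one column $i$ in slot $2$. This forces $\dot x_i=0$, so all velocities in the first two slots lie in $R$.

With the remaining $l$ rows, build the chain of Lemma B.4(a) with $d=2$ and $\eta=h_1$, treating columns $1$ and $i$ as old. Always take a row's second column in the slot opposite to the current column. The chain argument applies to the equations (B.2) for $u=1$: for them, both parts of Lemma B.3 hold with $h_1$ in place of $\kappa(d)$, directly by Lemma B.1.

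If $y>0$ at the end, merge the current column with the old column of its slot. Then $\dot X$ vanishes in both slots. Since $lh_1>ag_1-r$, these slots contain $2+\lfloor lh_1/r\rfloor\ge ag_1/r$ columns.

In either case, the last overlap gives $\dot\chi=0$, because $ah\ge n$. The pattern is rigid and has at least $a\sum_ug_u/r=aw_h$ columns. Merging two columns of one class only adds equations, so the number of columns can be lowered to any value down to $r$. ∎

Put $\bar d=\sigma/n$. By (2.1), $n\mu(\bar d)\ge m-r\ge0$.

Suppose $\bar d\ge r$. Use Lemma B.6 with $h=1$ and $a=n$, and add any remaining columns by elementary moves. Since $\mu(\bar d)\le w_1+\bar d-r$, at most $r+n(\bar d-r)$ columns remain. The total is at most $\sigma+r$ edges.

Suppose $\bar d<r$, and take $h=\lfloor(r-\bar d)L/r\rfloor+1$. Then
$$
\kappa(r)/r-h\ge\kappa(\bar d)/r-1\ge\mu(\bar d)\ge0 .
$$
So Lemma B.6 applies, and $w_h\ge\mu(\bar d)$. Start from its pattern, and add the other $n-a$ rows by Lemma B.5. At each stage take as many columns as possible without exceeding $m$. At most $r+1$ columns remain for elementary moves. The number of edges is at most
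$$
ar+(n-a)\bar d+O(qr)=\sigma+a(r-\bar d)+O(qr).
$$
By the choice of $h$, we have $a(r-\bar d)\le nr/L+r\le2qr$. ∎

### B.6. Proof of Theorem 3.1 for $r>L$

Now $p\ge2$ and $n\le qr$. A column of degree $p$ has $f=pL-r<L$ spare equations. The next lemma passes them on to the rows without loss.

**Lemma B.7.** *Let $1\le f\le\nu\le L$. There is a graph, called a relay, with $\nu$ new columns of degree $p$, $f$ new rows and fewer than $r$ old rows, with the following property. For any squarefree $\chi$, any $r$-dimensional $R$ and generic $c$, the system*
$$
O_k\zeta_i=\xi_k\ \text{ on its edges},\qquad \zeta_i\in R,\quad \xi_k\in\mathbb C^L,
$$
*has only the zero solution, provided that $\xi_k=0$ on old rows and the first $L-\nu$ entries of $\xi_k$ vanish on new rows.*

*Proof.* Cut $(0,\nu f]$ into $f$ half-open intervals of length $\nu$, one for each new row. Cut it again into $\nu$ intervals of length $f$, one for each column. Join each column to the one or two rows whose intervals meet its own. Complete its degree to $p$ with old rows, using each old row only once. This needs at most $\nu(p-1)<r$ old rows.

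Treat the columns from left to right. Let $k$ be the first row whose interval is not yet covered, and let $y$ be its uncovered length. The invariant is that the solutions so far have dimension at most $y$ and are determined by $\xi_k$.

Adjoin the next unknown $\zeta$, with $O_k\zeta=\xi_k$. The solutions are now determined by $\zeta$, and have dimension at most $y+r-L=y-f+(p-1)L$. Apply Lemma B.1 to the other rows of this column.

If $y\ge f$, the $p-1$ old rows lower the dimension to at most $y-f$. They also eliminate $\ker O_k|_R$, which has dimension $r-L$. So $\xi_k$ still determines the solution. When $y=f$, no solution remains and the next row starts afresh.

If $y<f$, the $p-2$ old rows lower the dimension to at most $L+y-f<L$. The map $O_{k+1}$ is then injective on the remaining values of $\zeta$. The vanishing of its first $L-\nu$ entries leaves dimension at most $\nu+y-f$, which is the uncovered length of row $k+1$.

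After the last column, the dimension is zero. ∎

Put $h=\lfloor L-n/r\rfloor\ge1$ and $a=\lceil n/h\rceil$. The complete pattern on $a$ rows and $r$ columns is rigid, by (B.2) and Lemma B.1 with all $h_u=h$. Since $h\ge(L-n/r)/2$,
$$
a(r-n/L)\le3qr,\qquad\text{and hence}\qquad a_0:=\min\{a,r\}\le6q. \tag{B.4}
$$
For the second bound, note that $r\ge2q$ implies $r-n/L\ge r/2$.

Call the first $r$ columns the *basis*, and call a row *complete* if it meets all of them. When $f>0$ we use two kinds of blocks, each with $f$ new rows.

*First kind.* Take $r$ relays with $\nu=L$ on the same new rows, using complete rows as old rows. Give the columns of the $u$th relay the value $x_u$ of the $u$th basis column. Then $\dot x_i=\dot x_u+\zeta_i$ with $\zeta_i\in R$.

The motion equations are those of Lemma B.7, with $-\xi_k$ equal to the derivative of $O_kx_u$. So these derivatives and all $\zeta_i$ vanish. The new rows thus impose all the equations of complete rows, and the new columns add no motion. The block has $rL$ columns.

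*Second kind.* This block extends a rigid pattern with at least $r$ rows. Put $\nu=\max\{f,\lceil n/r\rceil\}<L$ and $b=\lceil n/\nu\rceil-1<r$. Join the new rows to column $1$, and take $b$ relays on these rows.

Test (B.1) at $\chi=z^n-1$ and $x_1=1$, with the value $z^{u\nu}$ on the columns of the $u$th relay. Column $1$ gives $\dot c_k(z^t)=0$ for $t<L$. Inductively, Lemma B.7 applied to the $u$th relay shows that its velocities vanish and that $\dot c_k(z^t)=0$ for $t<L+u\nu$. Since $L+b\nu\ge n$, the extension is rigid. The block has $b\nu<n$ columns.

*Assembly.* Proceed as follows, omitting all blocks if $f=0$.

1. Start with the basis and $a_0$ complete rows.
2. Raise the number of rows to $a$. Use as many blocks of the first kind as the available rows and columns allow, and then use complete rows. The pattern is now rigid.
3. If necessary, raise the number of rows to $r$ by elementary moves. Then raise it to $n$, using as many blocks of the second kind as possible, followed by elementary moves. Attach every elementary row to basis columns.
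4. Add the remaining columns by elementary moves.

Every column outside the basis has degree $p$.

Suppose first that $f>0$ and that neither sequence of blocks stops for lack of columns. Each sequence then leaves fewer than $f$ rows. The basis meets at most $2a_0r+(r+f)q+n=O(qr)$ edges, so the total is at most $mp+O(qr)$.

Otherwise, either $f=0$ or Step 4 adds only $O(qr)$ columns. Indeed, blocks of the first kind are attempted only when $r=a_0\le6q$, so every block has $O(qr)$ columns. Charge $r/L$ edges to each column outside the basis. The uncharged edges in Step 4 then number $O(qr)$.

Each block column has $f/L$ uncharged edges, which we share among the $f$ rows of its block. Each of the first $a$ rows is thereby charged exactly $r$, and each later row at most $n/L+1$. By (B.4), the total is at most
$$
\frac{n^2+mr}{L}+O(qr)\le\frac NL+O(qr).\qquad∎
$$

## Appendix C. Proof of global identifiability

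**Proof of Theorem 4.1.** Minimality follows from Theorem 2.2, and the case $T\ge n$ was treated in Section B.3. Assume $T<n$, so that $q\ge2$ and $n\ge L>4r$.

Use the pattern of Section B.3. We may assume $m\le1+n(q-1)$, because once $A$ and $\operatorname{range}X_0$ are known, one sensor generically determines each further column. Take a monomial point with all overlaps at least $4r$ and with generic $c$. The argument of Section B.3 shows that it has no nonzero motion.

A *stress* is a linear dependency among the differentials of the observations. Record its coefficients on the edge $(k,i)$ as a polynomial $\omega_{ki}(z)$ of degree at most $T$, and set $\omega_{ki}=0$ off $\Omega$. Put $\omega_k=\sum_i\omega_{ki}e_i\in\mathbb C[z]^m$.

*Step 1: stresses at the monomial point.* Fix a slot $u$, and put $H=L-\gamma_u\ge4r$ and $W=z^{\gamma_u}R+R$. The space $W$ is spanned by at most $2r-1$ monomials. Let
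$$
P_k=\{\pi\in\mathbb C[z]:\ \deg\pi<H,\ c_k(\pi W)=0\}.
$$
We claim that, for every $\pi\in P_k$, some stress has $\omega_k=\pi\cdot(z^{\gamma_u}e_{i_u}-e_{i_{u+1}})$.

Consider the functionals $\zeta\mapsto c_{k'}(\pi'\zeta)$, where $\pi'\in P_{k'}$ and $k'\ne k$ lies in the group of $k$. One such row replaces their common kernel $Z\supseteq W$ by $W+\ker(O^H_{c_{k'}}|_Z)$. By Lemma B.1, this lowers $\dim Z/W$ by more than $2r$, or to zero. There are more than $n/r-2\ge n/(2r)$ such rows, so these functionals span $W^\perp$.

Hence we can choose $\pi_{k'}\in P_{k'}$ throughout the group, with $\pi_k=\pi$, so that the corresponding functionals sum to zero. For any tangent vector, the elements $\delta_u$ of the rows in one group are congruent modulo $W$. So this combination of the left sides of (B.2) vanishes identically, which proves the claim.

*Step 2: $P_k$ has no common zero.* Regard $P_k$ as a space of binary forms of degree $H-1$. A common zero in $\mathbb P^1$ would put its moment vector in $O^H_{c_k}W$. The condition that no nonzero $\zeta\in W$ maps to a multiple of a moment vector is Zariski open in $c_k$. One example therefore suffices.

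An element of $Q$ that is nonzero at exactly one $n$th root of unity has $n$ nonzero coefficients, so it is not in $W$. Choose $\dim W$ roots whose evaluations form a basis of $W^*$. For each vector of the dual basis, add one more root at which it is nonzero. We obtain a set $J$ of at most $4r-2$ roots, and every nonzero $\zeta\in W$ is nonzero at two or more of them.

Let $c_k$ be the sum of the evaluations on $J$. Any $H$ distinct moment vectors are independent, so this is the required example.

*Step 3: the relations generated by stresses.* Fix a large $\Delta\ge2n$. Let $\mathcal S\subseteq\mathbb C[z]^m_{\le\Delta}$ be spanned by all $z^j\omega_k$, where $\omega$ is a stress, $k\in[n]$ and $j\le\Delta-T$.

Binary forms without a common zero generate all forms of large degree. By Steps 1 and 2, at the monomial point $\mathcal S$ contains
$$
z^t\big(z^{\gamma_u}e_{i_u}-e_{i_{u+1}}\big)\qquad(0\le t\le\Delta-\gamma_u)
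$$
for every row and every slot.

Work modulo $\mathcal S$. Going once around the slots of a row gives $z^te_i\equiv z^{t-n}e_i$ for $n\le t\le\Delta$. Also $z^te_i\equiv z^{t+\tau_u}e_1$ for $t<n$ and $i$ in slot $u$. So $e_1,ze_1,\dots,z^{n-1}e_1$ span the quotient, and
$$
\operatorname{codim}\mathcal S\le n. \tag{C.1}
$$

Near the monomial point, in the variety of Section B.2, the differential on the space $\dot x_1=0$ has constant rank $N$. The stresses there form a vector bundle, so (C.1) holds generically. At a generic point, the image of this differential equals that of $D\Psi$. Thus (C.1) holds for the left kernel of $D\Psi(A,X_0)$ at a generic pair, and in particular at a generic real pair.

*Step 4: uniqueness.* Let $Y$ be the Zariski closure of the complex image of $\Psi$. For generic $(A,X_0)$, the data are a smooth point of $Y$ with tangent space $\operatorname{im}D\Psi(A,X_0)$.

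Suppose that $(A',X')$ has the same data and $\operatorname{rank}X'\le r$. For every matrix $E$, the curve
$$
\varepsilon\mapsto\Psi\big(e^{\varepsilon E}A'e^{-\varepsilon E},\ e^{\varepsilon E}X'\big)
$$
lies in $Y$. Every stress at $(A,X_0)$ therefore annihilates its derivative at $0$. Since $E$ is arbitrary,
$$
\sum_i\omega_{ki}(A')x_i'=0\qquad\text{for every }k.
$$
So $\mathcal S$ lies in the kernel of the linear map $z^te_i\mapsto A'^tx_i'$.

The same holds for $(A,X_0)$ itself, where this map is onto $\mathbb C^n$. By (C.1), its kernel is exactly $\mathcal S$. Hence there is a matrix $M$ with $A'^tx_i'=MA^tx_i$ for all $i$ and all $t\le\Delta$.

For each row $k$, the vectors $A^tx_i$ with $(k,i)\in\Omega$ and $t\le T$ generically span $\mathbb C^n$. Equality of the data gives $e_k^\top M=e_k^\top$, so $M=I$. Thus $X'=X_0$, and $A'$ agrees with $A$ on these spanning vectors. Therefore $A'=A$. ∎
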